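# Ranking with Outliers: A (2+ε, 1+ε)-Approximation in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of ranking $n$ objects from all their pairwise comparisons when some objects may be discarded. Suppose that, for given $x^*\ge1$ and $y^*\ge0$, discarding at most $x^*$ objects leaves an ordering with at most $y^*$ inconsistent pairs. For every fixed $\varepsilon>0$, we give a randomized algorithm that discards at most $(2+\varepsilon)x^*$ objects and leaves at most $(1+\varepsilon)y^*$ inconsistent pairs. It runs in time $\tilde O(n+n^2x^*/(x^*+y^*))$, where the hidden power of $\log n$ depends on $\varepsilon$. It can also be run in $O_\varepsilon(\log n)$ massively parallel rounds with $\tilde O(n)$ memory per machine. The previous near-linear time algorithm, due to Im and Montazer Qaem, loses large constants in both quantities, and a logarithmic factor in the outliers when $x^*>\sqrt n$. We also show that our running time is optimal up to polylogarithmic factors when $x^*/n$ and $y^*/n^2$ are below a small constant.

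**Keywords:** Rank aggregation · outliers · approximation · sublinear time · distributed algorithms.

## 1 Introduction

Pairwise comparisons rarely agree with a single ranking. Some disagreements are scattered mistakes, while others come from a few objects that fit nowhere in the ranking. The first problem below accounts only for the former. The second, introduced by Im and Montazer Qaem [13], accounts for both.

**Feedback Arc Set in Tournaments (FAST).** Given a tournament $G=(V,E)$ on $n$ vertices, order $V$ so that as few edges as possible point backward.

**Feedback Arc Set in Tournaments with Outliers (FASTO).** We are also given an integer $x^*\ge1$ and a number $y^*\ge0$. A solution is a set of discarded vertices together with an ordering of the rest. The instance is *feasible* if some solution discards at most $x^*$ vertices and has at most $y^*$ backward edges. A solution is *$(\alpha,\beta)$-approximate* if these two numbers are at most $\alpha x^*$ and $\beta y^*$.

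### 1.1 Limits of the Known Algorithms

Let $N=\Theta(n^2)$ be the input size. The main theorem of [13] uses $\tilde O(N)$ time and memory, or $O(\log n)$ parallel rounds. For $x^*\le\sqrt n$ it gives a $(180,180)$-approximation, which can be brought close to $(60,60)$. For larger $x^*$ it gives an $(O(\log n),O(1))$-approximation. The same paper notes that an algorithm of Aboud [1] can be adapted to give $(18,18)$, but its time and memory can be cubic in $n$. We know of no better published guarantees for general targets. Im and Montazer Qaem ask whether constant factors are possible in near-linear time when $x^*>\sqrt n$.

### 1.2 Our Results and Contributions

We answer this question affirmatively, with nearly optimal factors. We assume constant-time access to the direction of each edge. The notation $\tilde O$ hides a factor $f(\varepsilon)(\log n)^{\mathrm{poly}(1/\varepsilon)}$.

**Theorem 1.** *For every fixed $\varepsilon>0$, there is a randomized algorithm that, on every feasible instance of FASTO, outputs a $(2+\varepsilon,1+\varepsilon)$-approximate solution with probability at least $1-1/n$. Its running time and working memory are*
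$$\tilde O\Big(n+\frac{n^2x^*}{x^*+y^*}\Big)\le\tilde O(N).$$
*It can be adapted to run in $O_\varepsilon(\log n)$ massively parallel rounds, with $\tilde O(n)$ memory per machine and $\tilde O(N)$ memory in total.*

The running time is sublinear in $N$ when, for example, $y^*/x^*\ge n^{\Omega(1)}$. Its dependence on the targets is necessary.

**Theorem 2.** *For all constants $\alpha,\beta\ge1$ there is a constant $C$ with the following property. Let $1\le x^*\le n/C$ and $y^*\le n^2/C$. Any algorithm that outputs an $(\alpha,\beta)$-approximate solution with probability at least $1/3$ on every feasible instance must read $\Omega_{\alpha,\beta}(n+n^2x^*/(x^*+y^*))$ edges in the worst case.*

Known hardness results also show that the outlier factor cannot go below 2 and that the edge factor cannot equal 1, unless NP $\subseteq$ BPP (Section 6). Our proof has two main ingredients.

**Splitting without a Trusted Pivot.** Lokshtanov et al. [20] obtain factor 2 when $y^*=0$. They try several pivots at every level of a recursion, so that one is likely to be a non-outlier, and this branching costs a large polynomial factor. We show that either a short list contains a large set that is safe to discard, or one random split is accurate enough even if its pivot is an outlier. The first case can be limited to constantly many occurrences on each recursion path, in the manner of limited discrepancy search [12].

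**Meeting Both Targets.** We solve a penalty version of the problem and then combine the solutions for two nearby penalties, following the Lagrangian method of Jain and Vazirani [14]. The two solutions may use unrelated orderings. We therefore first partition the tournament into groups of small cost, and then exchange solutions one group at a time.

### 1.3 Other Related Work

For FAST, KWIK-SORT is a 3-approximation in expectation [3], and it takes expected time $O(n\log n)$ on every tournament [5]. Sorting by in-degree is a 5-approximation [8]. Kenyon-Mathieu and Schudy [16] gave a PTAS, and versions with few queries appear in [2,4]. Section 4 adapts the methods of [16,2].

The case $y^*=0$ is Feedback Vertex Set in Tournaments. Besides the randomized algorithm of [20], there are deterministic polynomial-time algorithms with factor $2+\varepsilon$ by Li and Wu [19] and factor 2 by Modak and Saurabh [21]. We do not improve the factor in this special case. From [20] we take the use of local ratio [6] on the edges crossing a split, and the removal of sets that are half outliers. The witness sets and the degree identity in Lemma 8 also appear in [21]. Jaiswal, Kumar and Yadav [15] bound the damage done by a pivot in terms of its triangles, for a different sorting objective. Correlation clustering with outliers is studied in [1,9].

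### 1.4 Notation and Organization

We write $u\to v$ for $(u,v)\in E$ and call $u$ a predecessor of $v$. For an ordering $\sigma$, let $\sigma(v)$ be the position of $v$, let $\sigma|S$ be its restriction to $S$, and let $\mathrm{cost}(\sigma)$ be its number of backward edges. Let $\mathrm{fas}(U)$ be the least cost of an ordering of $U$. Weights are extended to sets by summation.

Let $I$ be the number of pairs on which two orderings $\sigma,\pi$ of a set disagree. We use the following facts.

- **(F1)** $|\mathrm{cost}(\sigma)-\mathrm{cost}(\pi)|\le I\le\mathrm{cost}(\sigma)+\mathrm{cost}(\pi)$.
- **(F2)** $I\le\sum_v|\sigma(v)-\pi(v)|\le2I$ (Diaconis and Graham [10]).
- **(F3)** A prefix of $\sigma$ has at most $\sqrt I$ vertices outside the prefix of $\pi$ of the same length, since $k$ such vertices give $k^2$ disagreements.

We take $\varepsilon$ small and $n$ large in terms of $\varepsilon$. Smaller instances are solved exhaustively. Constants in $O(\cdot)$ are absolute unless a subscript is shown, and $o(\cdot)$ refers to $n\to\infty$.

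"W.h.p." means with failure probability $n^{-C}$, for a constant $C$ as large as we wish. We call polynomially many subroutines, mostly sampling estimates, that succeed w.h.p. given the past. We analyze the run in which each such call is drawn conditioned on its own success, and all expectations refer to that run. It agrees with the real run w.h.p. By the Chernoff bound, the cost of an ordering $\sigma$ of $m$ vertices can be estimated within $\mathrm{cost}(\sigma)/\log^2n+e$ from $\tilde O(1+m^2/e)$ samples.

Section 2 gives the algorithm, using two subroutines developed in Sections 3 and 4. Section 5 treats the distributed setting, and Section 6 proves the lower bounds.

## 2 The Algorithm for Arbitrary Targets

It suffices to obtain a $(2+O(\varepsilon),1+O(\varepsilon))$-approximation. Put $c=y^*/x^*$. We may assume $c\ge\varepsilon$. Otherwise we raise $y^*$ to $\varepsilon x^*$, solve that instance, and discard one end of each remaining backward edge in $O(n^2)$ time. Our goal is now running time $\tilde O(n+n^2/c)$. The algorithm has three steps.

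**Step 1: Partitioning into Light Groups.** Split $V$ by random pivots into an ordered sequence of groups of small cost.

**Step 2: Pricing the Outliers.** Compute a solution for each of constantly many prices $\lambda$.

**Step 3: Mixing Two Solutions.** Move gradually between the solutions for two consecutive prices until the right number of vertices is discarded.

### 2.1 Three Tools

The first tool orders a small set without knowing its outliers. It is proved in Section 4.

**Lemma 3.** *Let $\eta\in(0,1)$ be a constant, $t>0$ and $|U|\le t/\eta$. In time $\tilde O(|U|)$ we can compute a list of $O_\eta(1)$ orderings of $U$ such that, for every fixed $Y\subseteq U$,*
$$\mathbb E\min_{\sigma\text{ in the list}}\mathrm{cost}(\sigma|U\setminus Y)\le(1+\eta)\,\mathrm{fas}(U\setminus Y)+O(t)|Y|.$$
*If the list has more than one member, then $\mathrm{fas}(U)\ge t$.*

The second tool solves the penalty version. It is proved in Section 3.

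**Theorem 4.** *Let $\zeta>0$ be a sufficiently small constant, $\lambda\ge\zeta$, $U_0\subseteq V$ and $w:U_0\to[\zeta\lambda,\lambda]$. Put $\mathrm{OPT}=\min_X\big(w(X)+\mathrm{fas}(U_0\setminus X)\big)$. In time $\tilde O(|U_0|(1+n/\lambda))$ we can find, w.h.p., a set $Z$ and an ordering $\sigma$ of $U_0\setminus Z$ whose value satisfies*
$$w(Z)/2+\mathrm{cost}(\sigma)\le(1+O(\zeta))\,\mathrm{OPT}+\lambda/\log^2n.$$

The third tool is local ratio on a sample. Let $H$ be a set of edges on $U$, and let every vertex have a capacity. Given $\zeta\in(0,1)$ and $\nu>0$, sample each edge of $H$ independently with probability $q=\min\{1,6\ln n/(\zeta\nu)\}$. This takes time $\tilde O(1+q|U|^2)$ w.h.p.

A *packing* assigns $z_e\in[0,1/q]$ to each sampled edge so that each load $\ell(v)=\sum_{e\ni v}z_e$ is at most the capacity of $v$. The unused capacity is the *residual* of $v$. An edge is *full* if $z_e=1/q$, and we write $|z|=\sum_ez_e$. The *greedy packing* scans the sampled edges and makes each $z_e$ as large as possible.

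Let $a(S)$ count the edges of $H$ with no end in $S$. Let $\hat a(S)$ be $1/q$ times the number of those edges that were sampled. Define
$$\mathrm{err}=\max_{S\subseteq U}\big(a(S)-(1+\zeta)\hat a(S)-\nu|S|\big).$$

**Lemma 5.** *We have $\mathbb E[\mathrm{err}]\le\nu|U|/n^3$, and $\mathrm{err}=O(\nu)$ w.h.p. For any packing, if $Z$ meets every sampled edge that is not full, then*
$$a(Z)+\ell(Z)/2\le(1+\zeta)|z|+\mathrm{err}+\nu|Z|.\tag{1}$$

*Proof.* The edges missing $Z$ carry mass $\hat a(Z)$, and the others carry at least $\ell(Z)/2$. This gives (1).

If $q=1$ then $\mathrm{err}\le0$. Otherwise let $\kappa=\zeta q/2=3\ln n/\nu$. Each edge missing $S$ contributes to $\mathbb E\,e^{\kappa(a(S)-(1+\zeta)\hat a(S))}$ the factor
$$e^{\zeta q/2}\big(1-q+qe^{-(1+\zeta)\zeta/2}\big)\le e^{\zeta q/2}(1-\zeta q/2)\le1.$$
Summing over $S$ gives $\mathbb E\,e^{\kappa\cdot\mathrm{err}}\le(1+n^{-3})^{|U|}$. Apply the inequalities of Jensen and Markov. ∎

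In the rest of this section, $\zeta=\varepsilon^2$.

### 2.2 Step 1: Partitioning into Light Groups

Let $\mathrm{opt}(U)=\min_X(c|X|+\mathrm{fas}(U\setminus X))$. The values of $\mathrm{opt}$ on disjoint sets sum to at most $\mathrm{opt}(V)\le2y^*$.

To test a set $U$, apply Theorem 4 with $w\equiv\lambda=c$ and estimate the resulting value. That value lies between $\mathrm{opt}(U)/2$ and $2\,\mathrm{opt}(U)+o(y^*)$. Call $U$ *heavy* if the estimate is at least $\varepsilon^4y^*$, and *light* otherwise. Heavy sets have $\mathrm{opt}(U)\ge\varepsilon^4y^*/3$, and light sets have $\mathrm{opt}(U)\le3\varepsilon^4y^*$.

Let $B=c/\varepsilon^6$. Starting with $V$, process a set $U$ of size $m$ as follows.

1. If $U$ is light, make it a group.
2. If $U$ is heavy and $m\le B$, apply Lemma 3 with $t=\varepsilon c$ and $\eta=\varepsilon^7$. Break $U$ into singleton groups, ordered by a uniformly random member of the list.
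3. If $U$ is heavy and $B<m\le10x^*$, discard all of $U$ with probability $1/2$.
4. In all remaining cases, choose a pivot $p$ uniformly among the vertices with at least $m/20$ predecessors and at least $m/20$ successors in $U$. Process the predecessors, make $\{p\}$ the next group, and process the successors.

A tournament has at most $2d+1$ vertices of in-degree at most $d$. Hence at least $3m/4$ pivots are eligible, and rejection sampling finds one.

Let $D$ be the discarded set and $V_1,V_2,\dots$ the groups. Let $H$ be the set of edges from a later group to an earlier one.

Heavy sets with sizes in a range $[s,20s/19)$ are disjoint, so each such range contains $O(\varepsilon^{-4})$ of them. In particular, only $O_\varepsilon(\log n)$ groups are not singletons.

**Lemma 6.** *With probability $\Omega_\varepsilon(1)$, there is a set $Y\subseteq V\setminus D$ such that*
$$|D|+2|Y|\le(2+2\varepsilon)x^*,\qquad a(Y)+\sum_i\mathrm{fas}(V_i\setminus Y)\le(1+O(\varepsilon))y^*.\tag{2}$$

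*Proof.* Fix a solution $(X,\pi)$ that meets the targets, and consider a heavy set $U$ with $m>B$. If $m\le10x^*$ and $|X\cap U|\ge m/2$, call the choice at $U$ *good* when $U$ is discarded. Otherwise call it good when it selects a pivot outside $X$ that lies on at most $10y^*/\sqrt{mB}$ backward edges of $\pi$. At most $\sqrt{mB}/5$ vertices exceed this bound.

If $m>10x^*$, the choice fails to be good with probability at most
$$\tfrac43\big(x^*/m+\tfrac15\sqrt{B/m}\big)\le0.4.$$
Over the ranges of sizes these bounds form geometric series, so they total $O(\varepsilon^{-4})$ in any run. If $m\le10x^*$, the choice is good with probability at least $\frac12(\frac34-\frac12-\frac15)=\frac1{40}$. There are $O_\varepsilon(1)$ such sets, because $\mathrm{opt}(U)\le cm$ forces $m\ge\varepsilon^4x^*/3$. Thus all choices are good with probability $\Omega_\varepsilon(1)$. Assume that they are.

Let $X'$ consist of the vertices joined to a pivot by a backward edge of $\pi$. Another geometric sum gives $|X'|=O(\varepsilon^{-4}y^*/B)\le\varepsilon x^*$. Put $Y=(X\cup X')\setminus D$. The first inequality in (2) follows from $|D|\le2|D\cap X|$.

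Outside $X\cup X'$, every split agrees with $\pi$. So the second sum in (2) is at most $y^*$ plus the total excess $\mathrm{cost}(\sigma|U\setminus Y)-\mathrm{fas}(U\setminus Y)$ of the orderings chosen in rule 2. The set $Y$ is independent of the lists. By Lemma 3 and Markov's inequality, with probability at least $1/2$ the best members of the lists have total excess $O(\varepsilon y^*)$. There are $O(\varepsilon^{-4})$ lists, so we choose all their best members with probability $\Omega_\varepsilon(1)$. ∎

### 2.3 Step 2: Pricing the Outliers

Sample $H$ once, with $\nu=\varepsilon c/\log^2n$, and fix a scanning order. Let $\Delta=\varepsilon^4c$. The *prices* are $\varepsilon c,\varepsilon c+\Delta,\varepsilon c+2\Delta,\dots$, ending with the first one that is at least $c/\varepsilon$.

For each price $\lambda$, compute the greedy packing on $V\setminus D$ with all capacities equal to $\lambda$. Let $\mathrm{Low}(\lambda)$ be the set of vertices with residual below $\zeta\lambda$. For each group $V_i$ that is not a singleton, apply Theorem 4 to $V_i\setminus\mathrm{Low}(\lambda)$, with the residuals as weights. This gives a discarded set $Z_i(\lambda)$ and an ordering. For singletons put $Z_i(\lambda)=\emptyset$.

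The *solution for $\lambda$* discards $Z(\lambda)=\mathrm{Low}(\lambda)\cup\bigcup_iZ_i(\lambda)$, in addition to $D$, and concatenates the orderings.

### 2.4 Step 3: Mixing Two Solutions

Let $k=\lfloor(2+2\varepsilon)x^*\rfloor-|D|$. If $|Z(\lambda)|\le k$ at the smallest price, return that solution. Otherwise, if $|Z(\lambda)|\ge k$ at the largest price, return that solution.

In the remaining case there are prices $\lambda$ and $\lambda'=\lambda+\Delta$ with $|Z(\lambda)|\ge k>|Z(\lambda')|$. Start from the solution for $\lambda'$. First discard the vertices of $\mathrm{Low}(\lambda)$ one at a time. Then, one group at a time, replace $Z_i(\lambda')$ and its ordering by $Z_i(\lambda)$ and its ordering, keeping both Low sets discarded. Call the solutions along the way *mixtures*.

The last mixture discards all of $Z(\lambda)$. Return the first mixture that discards at least $k$ vertices outside $D$.

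### 2.5 Analysis: Approximation Guarantees and Running Time

Assume (2). The set $Y$ is fixed before $H$ is sampled, so $\hat a(Y)\le a(Y)+\varepsilon y^*$ w.h.p. At every price,
$$|z|\le\ell(Y)+\hat a(Y)=O(\lambda x^*+y^*)=O(y^*/\varepsilon).\tag{3}$$
Vertices of $\mathrm{Low}(\lambda)$ have load at least $\lambda/2$. Hence there are at most $4|z|/\lambda=O(x^*/\varepsilon)$ of them, and their total residual is at most $4\zeta|z|=O(\varepsilon y^*)$.

The optimum of the penalty instance on $V_i$ is at most $\frac{\lambda}{\varepsilon c}\mathrm{opt}(V_i)$, and its weights are at least $\zeta\lambda$. Theorem 4 therefore gives $|Z_i(\lambda)|\le4\,\mathrm{opt}(V_i)/(\varepsilon^3c)+O_\varepsilon(1/\log^2n)$. Consequently,
$$|Z_i(\lambda)|=O(\varepsilon x^*),\qquad|Z(\lambda)|=O(x^*/\varepsilon^3).\tag{4}$$

**Lemma 7.** *Consider the solution for a price $\lambda'$, or a mixture for $\lambda$ and $\lambda'=\lambda+\Delta$. Let $Z$ be its discarded set outside $D$ and $\sigma$ its ordering. Then*
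$$\lambda'|Z|/2+\mathrm{cost}(\sigma)\le\lambda'|Y|+(1+O(\varepsilon))y^*.$$

*Proof.* In the first case put $\lambda=\lambda'$. Let $r,r'$ be the residuals at the two prices and $\ell'$ the loads at $\lambda'$. We first show that $r$ and $r'$ are close.

A greedy step subtracts $\min\{1/q,r(u),r(v)\}$ from $r(u)$ and $r(v)$. This map is continuous and piecewise linear. On each piece its linear part is the identity, or $(s,t)\mapsto(0,t-s)$, or the symmetric map. So it does not increase $\ell_1$ distances.

Outside $\mathrm{Low}(\lambda)\cup\mathrm{Low}(\lambda')$, capacities never bind. We can set them to $\lambda'$ in both runs without changing either packing. The initial capacities then differ only on the Low sets, and so
$$\sum_{v\in Z\cup Y}|r(v)-r'(v)|\le\Delta\big(|Z\cup Y|+|\mathrm{Low}(\lambda)\cup\mathrm{Low}(\lambda')|\big)=O(\varepsilon y^*).\tag{5}$$

For the edges between groups, (1), (3) and (4) give
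$$\ell'(Z)/2+a(Z)\le\ell'(Y)+a(Y)+O(\varepsilon y^*).$$
Within each group, compare the chosen solution with discarding $Y$, using Theorem 4. Sum over the groups, add the residuals of the Low vertices, and replace $r$ by $r'$ using (5). The multiplicative error is $O(\zeta)(\lambda'|Y|+y^*)=O(\varepsilon y^*)$, and the additive errors total $o(y^*)$. We obtain
$$r'(Z)/2+\sum_i\mathrm{cost}(\sigma|V_i\setminus Z)\le r'(Y)+\sum_i\mathrm{fas}(V_i\setminus Y)+O(\varepsilon y^*).$$
Add the two inequalities, and use $\ell'(v)+r'(v)=\lambda'$ and (2). ∎

Recall that $k\ge2|Y|$. We apply Lemma 7 to each possible output of Step 3.

- At the smallest price, $|Z|\le k$ and $\lambda'|Y|=O(\varepsilon y^*)$. So the cost is at most $(1+O(\varepsilon))y^*$.
- At the largest price, $|Z|\ge2|Y|$ gives the same cost bound. Also $|Z|\le2|Y|+O(y^*/\lambda')\le k+O(\varepsilon x^*)$.
- For a mixture, $|Z|\ge2|Y|$ again gives the cost bound. The preceding solution discarded at most $k-1$ vertices, so $|Z|\le k+O(\varepsilon x^*)$ by (4).

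One run therefore succeeds with probability $\Omega_\varepsilon(1)$. We make $O_\varepsilon(\log n)$ runs. Among the outputs within the outlier bound, we return the one of least estimated cost, using $e=\varepsilon y^*$.

In each run, every vertex takes part in $O_\varepsilon(\log n)$ calls to Theorem 4, and $\tilde O(1+n^2/c)$ edges of $H$ are sampled. The total time is $\tilde O(n+n^2/c)$ w.h.p., and we abort if it is exceeded. This proves the sequential part of Theorem 1.

## 3 The Penalty Version

We now prove Theorem 4. Put
$$\rho=\zeta^2,\quad K=\lceil\zeta^{-10}\rceil,\quad\gamma=K^{-4},\quad R=\lceil4/(\gamma\zeta^3)\rceil,\quad\nu=\rho\lambda/\log^2n.$$

### 3.1 The Recursion

A call receives a set $U$ of size $m$, weights $r:U\to[\rho\lambda,\lambda]$ and a counter $k$. The *value* of a solution $(Z,\sigma)$ to the call is $r(Z)/2+\mathrm{cost}(\sigma)$. The first call is SOLVE$(U_0,w,0)$.

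To *pack* an edge set, we sample it afresh, compute the greedy packing with capacities $r$, and discard the *dead* vertices, those with residual below $\rho\lambda$. The only property of the packing that we use is that every sampled edge without a dead end is full.

**Algorithm 1** SOLVE$(U,r,k)$

1. *Overflow.* If $k=R$, discard all of $U$ and return.
2. *Leaf.* If $m\le K^6\lambda$, apply Lemma 3 with $t=\rho\lambda$ and $\eta=\rho/K^6$. Form one candidate from each listed ordering by packing its backward edges. Go to line 7.
3. *Blocks.* Estimate the number $d(v)$ of predecessors of each $v$ in $U$ within $\gamma m/20$. Sort $U$ by increasing estimate. Cut it into consecutive blocks $P_1,\dots,P_K$ whose sizes differ by at most one.
4. *Levels.* Let $f_i(v)$ be the fraction of $r(P_i)$ carried by predecessors of $v$, and estimate it within $\zeta/4$. Let $\mathrm{lev}(v)$ be the largest $j\in\{0,\dots,K\}$ for which the estimates of $f_1(v),\dots,f_j(v)$ are all at least $1/2$. Let $L_j$ be the set of vertices of level $j$.
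5. *Deletions.* Draw $O(\gamma^{-1}\log n)$ random ordered pairs $(u,v)$ in $U$, and form the witness sets $W(u,v)=\{v'\in U:v\to v'\to u\}$. Among the blocks, level sets and witness sets, those of size at least $\gamma m/4$ are *offered*. For each offered set $D$, form a candidate by discarding $D$ and calling SOLVE$(U\setminus D,r,k+1)$.
6. *Split.* If every $|L_j|\le8m/(\rho K)$, form one more candidate as follows.
   - Sort $U$ by level and choose $p$ uniformly from the middle third. Let $\mathrm{Win}(p)=\{v:|\mathrm{lev}(v)-\mathrm{lev}(p)|\le2\}$.
   - Let $U^-$ consist of $p$, its predecessors in $\mathrm{Win}(p)$, and all vertices of level below $\mathrm{lev}(p)-2$. Let $U^+=U\setminus U^-$.
   - Pack the edges from $U^+$ to $U^-$. Recurse on the surviving vertices of each side, with their residuals as weights and the same $k$. Place $U^-$ first.
7. Estimate the value of each candidate within $(\text{value}+\rho\lambda)/\log^2n$. Return the candidate with the least estimate.

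In a split, every window has at most $\omega:=40m/(\rho K)$ vertices. So each side has at least $m/3-1-\omega\ge m/4$ vertices.

A recursion path thus has $O(\log n)$ splits and at most $R$ deletions, each chosen among $O_\zeta(\log n)$ sets. Every vertex lies in $(\log n)^{O(R)}$ calls. Each call spends time $\tilde O(m+m^2/\lambda)$, which gives the claimed running time.

### 3.2 A Safe Deletion or an Accurate Split

Fix an optimal $X$ and an optimal ordering $\pi$ of $U_0\setminus X$, and let $y=\mathrm{cost}(\pi)$. Call the vertices outside $X$ *inliers*. By optimality, each inlier lies on at most $\lambda$ backward edges of $\pi$.

An offered set $D$ is *safe* if $r(D\cap X)\ge(1/2-\zeta)r(D)$. An edge from $U^+$ to $U^-$ is *wrong* if it joins two inliers and points forward in $\pi$. For an edge set $H$, define
$$\tau(H)=\min_{C\subseteq V}\big(\lambda|C|+\#\{\text{edges of $H$ with no end in }C\}\big).$$
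Let $G_p$ be the set of edges inside $\mathrm{Win}(p)\setminus\{p\}$ that form a directed triangle with $p$.

**Lemma 8.** *Suppose that a call reaches line 5 and no offered set is safe. Then the split candidate is formed. For every possible pivot $p$, its set $H_p$ of wrong edges satisfies $\tau(H_p)=O(\zeta^{-5})\,\tau(G_p)$.*

*Proof.* **The degree ordering is close to $\pi$.** Suppose that the ordering in line 3 disagrees with $\pi$ on more than $\gamma m^2$ pairs of inliers. At least $\gamma m^2/2$ of these pairs are more than $\gamma m/2$ apart in $\pi|U\setminus X$. W.h.p., line 5 draws such a pair $(u,v)$, with $u$ first in $\pi$. For this pair,
$$\gamma m/10\ge d(v)-d(u)\ge|\{v':u\to v'\to v\}|-|W(u,v)|-1.$$
The first set on the right has at least $\gamma m/2-1-2\lambda$ vertices. Since $\gamma m\ge K^2\lambda\ge K$, it follows that $|W(u,v)|\ge\gamma m/4$.

Each inlier in $W(u,v)$ is joined to $u$ or $v$ by a backward edge of $\pi$. These inliers weigh at most $2\lambda^2$, while the whole set weighs at least $\rho K^2\lambda^2/4$. So the set is offered and safe, a contradiction.

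**The levels of inliers are accurate.** Cut $\pi|U\setminus X$ into consecutive intervals $Q_1,\dots,Q_K$ with $|Q_i|=|P_i\setminus X|$. By (F3), at most $2m/K^2$ inliers of $P_i$ lie outside $Q_i$. The block $P_i$ is offered and not safe, and $r(P_i)\ge\rho\lambda m/(2K)$. Hence
$$r(P_i\cap Q_i)\ge(1/2+7\zeta/8)\,r(P_i).\tag{6}$$
Let $v\in Q_j$. Its neighbors along backward edges of $\pi$ weigh at most $\lambda^2\le\zeta r(P_i)/8$. So $f_i(v)\ge1/2+3\zeta/4$ for $i<j$, and $f_i(v)\le1/2-3\zeta/4$ for $i>j$. Therefore
$$v\in Q_j\implies\mathrm{lev}(v)\in\{j-1,j\}.\tag{7}$$
Each level set thus contains at most $4m/K$ inliers, and one of size above $8m/(\rho K)$ would be safe. So the split candidate is formed.

**Wrong edges produce triangles.** Let $i=\mathrm{lev}(p)$. Since $L_0$ and $L_K$ are small, $1\le i<K$. By the definition of levels, $f_i(p)\ge1/2-\zeta/4$ and $f_{i+1}(p)\le1/2+\zeta/4$. Put $s=\zeta\rho m/(20K)\ge\max\{1,\lambda\}$. By (6), $p$ has at least $4s$ predecessors in $Q_i$ and at least $4s$ successors in $Q_{i+1}$. This holds whether or not $p$ is an inlier. By (7), both intervals lie in $\mathrm{Win}(p)$.

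Let $u\to v$ be wrong. By (7), $\mathrm{lev}(u)\le\mathrm{lev}(v)+1$. There are three cases.

- If both ends are in the window, then $p\to u\to v\to p$, so the edge is in $G_p$.
- If $v$ is outside the window, then $\mathrm{lev}(v)\le i-3$. So $\mathrm{lev}(u)=i-2$ and $p\to u$, and $u$ precedes $Q_i$ in $\pi$. Hence $u$ is joined in $G_p$ to all but at most $\lambda$ of the predecessors of $p$ in $Q_i$.
- If $u$ is outside the window, then $\mathrm{lev}(v)=i+2$ and $v\to p$, and $v$ follows $Q_{i+1}$ in $\pi$. Hence $v$ is joined in $G_p$ to all but at most $\lambda$ of the successors of $p$ in $Q_{i+1}$.

In the last two cases, call the end inside the window a *boundary* vertex.

Let $C$ attain $\tau(G_p)$. If $|C|\ge s$, we cover $H_p$ by the whole window, at price at most $\lambda\omega=800\zeta^{-5}\lambda s\le800\zeta^{-5}\tau(G_p)$.

Otherwise, each boundary vertex outside $C$ has at least $4s-\lambda-s\ge2\lambda$ edges of $G_p$ that go to $Q_i\cup Q_{i+1}$ and miss $C$. These edges are distinct for distinct boundary vertices. Adding all boundary vertices to $C$ shows that $\tau(H_p)\le2\tau(G_p)$. ∎

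### 3.3 The Total Error of the Splits

For the analysis, we select a *guided tree* of calls, working down from the root. At a leaf, follow the listed ordering that is best on the inliers. At a call that reaches line 5, follow a safe deletion if there is one, and follow the split otherwise. Each selection is made before the pivot and the packing sample of that call are revealed.

Each node of the guided tree *marks* some vertices and edges.

- A node that is not a leaf in the sense of line 2 marks the vertices that it discards.
- A split node also marks the edges from $U^+$ to $U^-$ that have no dead end.
- A leaf marks its vertices in $X$ and the backward edges of $\pi$ inside it.

Give marked vertices weight $\lambda$ and marked edges weight 1, and let $\Phi$ be the total weight. Let $T$ be the sum of $\tau(H_p)$ over the split nodes.

**Lemma 9.** $\mathbb E\,T\le\zeta^2\,\mathbb E\,\Phi$.

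*Proof.* Every directed triangle has a vertex or edge marked by the lowest node that contains all three of its vertices. For a mark $b$, let $J_b$ be the vertex set of the node that made it, and let $\mathrm{wt}(b)$ be its weight.

Fix a split node $U$ and any outcome of the guided tree from $U$ downward. We claim that
$$\sum_{p\in U}\tau(G_p)\le3\sum_b\mathrm{wt}(b)\min\{|J_b|,\omega\},\tag{8}$$
where $b$ ranges over the marks made at or below $U$. Assign each edge of each $G_p$ to a mark $b$ on its triangle with $p$, chosen so that $J_b$ contains the triangle. We cover or pay for the assigned edges as follows.

- If $b$ is a vertex $v\ne p$, put $v$ in the cover of $G_p$. This happens only for $p\in J_b\cap\mathrm{Win}(v)$.
- If $b$ is the vertex $p$, put $J_b\cap\mathrm{Win}(p)$ in the cover.
- If $b$ is an edge $uv$ not containing $p$, pay 1 for that edge. This happens only for $p\in J_b\cap\mathrm{Win}(u)$.
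- If $b$ is an edge $pu$, pay for the edges between $u$ and $J_b\cap\mathrm{Win}(p)$. There are two choices of $p$ for each such $b$.

Each of these intersections has size at most $\min\{|J_b|,\omega\}$, which proves (8).

Let $e_U$ be the expectation of $\tau(H_p)$, conditioned on the history before the pivot of $U$ is chosen. By Lemma 8 and (8), in every outcome
$$e_U\le O(\zeta^{-5})\sum_b\mathrm{wt}(b)\min\{|J_b|/|U|,\,40\zeta^8\}.$$
The split nodes at or above a given mark grow in size by factors of at least $4/3$. So the minima for that mark sum to $O(\zeta^8\log(1/\zeta))$. Thus $\sum_Ue_U\le\zeta^2\Phi$ in every outcome. Finally, $\mathbb E\,T=\mathbb E\sum_Ue_U$. ∎

### 3.4 Proof of Theorem 4

Assign a *charge* to each node of the guided tree. An overflow has charge $r(U)/2$, and a deletion has charge $r(D)/2$. A leaf or split has charge
$$(1+\zeta)|z|+\mathrm{err}+\rho\lambda\,|\mathrm{dead}|.$$
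By (1), this is at least $a(\mathrm{dead})\ge0$. Let $A$ be the total charge.

**The output has value at most $(1+o(1))A$.** By (1), the value of the followed candidate is at most its charge, plus the values returned by its children, plus $\nu|Z|$. The last term is at most $2/\log^2n$ times the candidate's value.

In every call, all candidates but at most one have value at least $\rho\lambda/2$. This is clear for deletions, and for leaves it follows from the last sentence of Lemma 3. So line 7 loses a factor of at most $1+O(1/\log^2n)$. The depth is $O(\log n)+R$, and the claim follows by induction.

**Bounding the charges.** Let $\mu$ be the total packing mass, over the guided tree, on edges between inliers. All other mass places at least as much load on $X$. Loads are subtracted from the weights as we descend, and the deletions are safe. Hence
$$\sum|z|+(1/2-\zeta)\sum r(D)\le w(X)+\mu.\tag{9}$$

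A dead vertex has received total load at least $\zeta\lambda/2$. So the terms $\rho\lambda|\mathrm{dead}|$ total at most $4\zeta\sum|z|$.

A vertex lost to overflow lies in $R$ deletion nodes, and each of those has $|U|\le4|D|/\gamma$. So the vertices lost to overflow have total current weight at most $\frac{4}{\gamma\rho R}\sum r(D)\le\zeta\sum r(D)$. Together with (9), these bounds give
$$A\le(1+O(\zeta))(w(X)+\mu)+\sum\mathrm{err}.\tag{10}$$
By Lemma 5, $\mathbb E\sum\mathrm{err}\le\nu$.

**Bounding $\mu$.** The original weight of a discarded vertex is at least $\zeta\lambda$, and it equals the total load of the vertex plus its final residual. By the bounds above, these weights total $O(w(X)+\mu)$. The edges marked at splits number at most $A$. The marks at leaves weigh at most $\lambda|X|+y\le\mathrm{OPT}/\zeta$. Therefore
$$\mathbb E\,\Phi\le O(1/\zeta)(\mathrm{OPT}+\mathbb E\,\mu)+\nu.\tag{11}$$

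At a split, a packed edge between inliers is either wrong or backward in $\pi$. Each vertex receives load at most $\lambda$, and each edge receives expected mass at most 1. So the wrong edges receive expected mass at most $\tau(H_p)$. At a leaf, Lemma 3 bounds the expected mass between inliers by $(1+\zeta)\,\mathrm{fas}(U\setminus X)+O(\zeta)\,w(X\cap U)$. Each backward edge of $\pi$ is counted at no more than one split or leaf, so
$$\mathbb E\,\mu\le\mathbb E\,T+y+O(\zeta)\,\mathrm{OPT}.$$

Lemma 9 and (11) now give $\mathbb E\,\mu\le y+O(\zeta)\,\mathrm{OPT}+O(\nu)$. By (10), the expected value of the output is at most $(1+O(\zeta))\,\mathrm{OPT}+O(\nu)$.

By Markov's inequality, a run is within a factor $1+\zeta$ of this bound with probability at least $\zeta/2$. We make $O(\zeta^{-1}\log n)$ runs and select one as in line 7. ∎

## 4 Ordering Small Sets

This section proves Lemma 3. Lemmas 10–12 adapt known methods, and we give proofs because we need near-linear running times. Write $m=|U|$ and $F=\mathrm{fas}(U)$, and let $\pi$ be an optimal ordering of $U$.

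**Lemma 10.** *In time $\tilde O(m)$ we can find, w.h.p., an ordering of cost at most $97F$.*

*Proof.* Use the distance $\sum_v|\sigma(v)-\sigma'(v)|$ between orderings. By [3], (F1) and (F2), the output of KWIK-SORT is at expected distance at most $8F$ from $\pi$. By [5] and Markov's inequality, with probability at least $2/3$ it stops in time $O(m\log m)$ and is within distance $32F$.

Among $O(\log n)$ truncated runs, w.h.p. a majority are this close to $\pi$. Choose the output that centers the smallest ball containing a majority of the outputs. This ball has radius at most $64F$ and contains an output within $32F$ of $\pi$. Its center therefore has cost at most $F+96F$. ∎

The next proof uses the phased sampling of Goldreich, Goldwasser and Ron [11].

**Lemma 11.** *For constant $\theta>0$, in time $O_\theta(m)$ we can list $O_\theta(1)$ orderings of $U$ such that, for every fixed $S\subseteq U$, $\mathbb E\min_\sigma\mathrm{cost}(\sigma|S)\le\mathrm{fas}(S)+\theta m^2$.*

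*Proof.* Let the integer $k$ be a sufficiently large multiple of $\lceil1/\theta\rceil$. If $m\le k$, list all orderings. Otherwise consider labelings $\phi$ with values in $\{1,\dots,k\}$. An edge $u\to v$ is *violated* if $\phi(u)\ge\phi(v)$. Sorting by label makes only violated edges backward. Cutting an optimal ordering of $S$ into $k$ nearly equal parts gives a labeling $\phi_0$ of $S$ with at most $\mathrm{fas}(S)+O(m^2/k)$ violations.

Divide $U$ into parts $U_1,\dots,U_k$ of size at most $2m/k$. For each $j$, draw $k^3$ independent samples from $U$. Enumerate all ways to give each sample a label or a blank. For each way, give every $v\in U_j$ the label that violates the fewest edges to the labeled samples of phase $j$, and sort by label.

For the analysis, label the samples of phase $j$ by $\phi_{j-1}$ if they lie in $S\setminus U_j$, and leave them blank otherwise. Obtain $\phi_j$ from $\phi_{j-1}$ by using the resulting labels on $S\cap U_j$. The samples of phase $j$ are independent of $\phi_{j-1}$. For each vertex and label, they estimate the number of violated edges to $S\setminus U_j$ with variance at most $m^2/k^3$. So the expected largest error over the $k$ labels is at most $m/k$.

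Phase $j$ thus adds at most $2|U_j|m/k+|U_j|^2=O(m^2/k^2)$ violations in expectation. The labeling $\phi_k$ is the restriction to $S$ of one that we enumerate. ∎

The next proof uses the single-vertex moves and random cut of [16], with sampling at geometric distances as in [2].

**Lemma 12.** *For constant $\eta\in(0,1)$, in time $\tilde O(m)$ we can find an ordering of expected cost at most $(1+\eta)F$.*

*Proof.* Let $\delta$ be a small multiple of $\eta^2$, and $\xi$ a small multiple of $\eta/\log n$. Solve sets with $m\le10$ exactly. Otherwise take $\sigma$ from Lemma 10 and estimate its cost within $\delta m^2/3$. This establishes either $F=\Omega(\delta m^2)$ or $F\le\delta m^2$.

In the first case, apply Lemma 11 with small enough $\theta$, and return the listed ordering of least cost as estimated within $\theta m^2$. Its expected cost is at most $(1+\eta/4)F$. In the second case, we split $U$ as follows.

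**The split.** Let $g_v^\sigma(t)$ count the backward edges at $v$ after $v$ is moved to position $t$ of $\sigma$. This function is 1-Lipschitz and satisfies $g_v^\sigma(t)+g_v^\sigma(t')\ge|t-t'|$. Consider the positions $t=\sigma(v)$ and $t=\sigma(v)\pm\lceil(1+\xi)^j\rceil$, $j\ge0$, that lie in $[1,m]$. At each of them, estimate $g_v^\sigma(t)-g_v^\sigma(\sigma(v))$ within $\xi|t-\sigma(v)|$ from $O(\xi^{-2}\log n)$ samples. Let $b(v)$ be the position with the least estimate. For every position $t$,
$$g_v^\sigma(b(v))\le g_v^\sigma(t)+2\xi|t-\sigma(v)|+\xi|b(v)-\sigma(v)|.\tag{12}$$
Taking $t=\sigma(v)$ gives $|b(v)-\sigma(v)|\le4g_v^\sigma(\sigma(v))$. With (F1) and (F2), this yields $\sum_v|b(v)-\pi(v)|=O(F)$.

Choose a uniform integer $t\in[m/3,2m/3]$. Recurse on $U_1=\{v:b(v)\le t\}$ and on $U_2=U\setminus U_1$, and place $U_1$ first.

**The loss of one split.** Let $M$ be the set of vertices for which exactly one of $b(v)\le t$ and $\pi(v)\le t$ holds. Then $\mathbb E|M|=O(F/m)$. The positions $\pi(v)$ are distinct, so $\sum_{v\in M}|b(v)-\pi(v)|\ge|M|^2/4$. Hence $|M|=O(\sqrt F)$ always, and both sides have size at least $m/4$.

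Give each $v\notin M$ the key $\pi(v)$. Give $v\in M$ the key $b(v)+\frac12$ if $b(v)>\pi(v)$, and the key $b(v)-\frac12$ otherwise. Sorting by key puts $U_1$ first and costs at most
$$F+\sum_{v\in M}\big(g_v^\pi(b(v))-g_v^\pi(\pi(v))\big)+2|M|^2.$$
By (F3), $|g_v^\pi-g_v^\sigma|=O(\sqrt F)$ at every position. Let $a$ count the edges from $U_2$ to $U_1$, and put $F'=\mathrm{fas}(U_1)+\mathrm{fas}(U_2)$. Using (12) at the position $\pi(v)$, we get an absolute constant $C$ such that
$$\mathbb E[a+F']\le F+C\big(F^{3/2}/m+\xi F\big).\tag{13}$$

**The total loss.** Let $\psi(U)=F^{3/2}/m$ if $F\le16\delta m^2$, and $\psi(U)=0$ otherwise. Put $\alpha_h=(1+\eta/2)(1+C\xi)^h$, which is at most $1+\eta$ for $h\le\lceil\log_{4/3}n\rceil$. We show by induction that, when $m\le(4/3)^h$, the expected cost is at most $\alpha_hF-8C\psi(U)$.

When there is no split, this holds because $8C\psi(U)\le32C\sqrt\delta F\le\eta F/4$. After a split, both sides have $\mathrm{fas}(U_i)\le16\delta|U_i|^2$. Hölder's inequality and $F-a\le F'\le F$ give
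$$\psi(U_1)+\psi(U_2)\ge\frac{F'^{3/2}}{\sqrt{|U_1|^2+|U_2|^2}}\ge\frac{5F'^{3/2}}{4m}\ge\frac54\psi(U)-2\sqrt\delta\,a.$$
Since $1+16C\sqrt\delta\le\alpha_{h-1}\le2$, the expected cost is at most $\alpha_{h-1}\mathbb E[a+F']-10C\psi(U)$. By (13), this is at most $\alpha_hF-8C\psi(U)$. ∎

*Proof of Lemma 3.* Since $m\le t/\eta$, we have
$$\eta F\le\eta\,\mathrm{fas}(U\setminus Y)+t|Y|.\tag{14}$$
Estimate the cost of the ordering from Lemma 10 within $t^2\ge\eta^2m^2$. If the estimate exceeds $100t^2$, then $F\ge\max\{1,t^2\}\ge t$. We return the list of Lemma 11 with $\theta=\eta^3$. Its error is $\theta m^2\le\eta F$, and (14) applies.

Otherwise $F=O(t^2)$, and we return the single ordering $\sigma$ from Lemma 12. To analyze it, keep the vertices of $Y$ at their positions in $\sigma$, and fill the other positions with an optimal ordering of $U\setminus Y$. By (F1) and (F3), each vertex of $Y$ gains at most $2\sqrt{2\,\mathrm{cost}(\sigma)}$ backward edges. The new ordering costs at least $F$, so
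$$\mathrm{cost}(\sigma|U\setminus Y)\le\mathrm{fas}(U\setminus Y)+(\mathrm{cost}(\sigma)-F)+2|Y|\sqrt{2\,\mathrm{cost}(\sigma)}.$$
Take expectations, and use Jensen's inequality and (14). ∎

## 5 Extension to the Distributed Setting

The edges are spread over $\tilde O(n)$ machines. Each machine can store, send and receive $\tilde O(n)$ words per round. Every vertex lies in $\tilde O(1)$ calls, so one coordinator can hold all vertex sets, weights and orderings. In $O(1)$ rounds it can broadcast this state, look up $\tilde O(n)$ edges, and obtain exact degrees and costs for all current calls.

We replace Lemma 10 by sorting by in-degree [8]. In Step 1, we first build the whole pivot tree down to size $B$, and then test all its sets in parallel. Repetitions and prices also run in parallel. Every recursion has depth $O_\varepsilon(\log n)$, and Lemma 12 is invoked only at the leaves of the other recursions. So everything except the packings takes $O_\varepsilon(\log n)$ rounds.

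**The packing in Step 2.** We use filtering [18]. Scan the sampled edges by independent uniform priorities in $[0,1]$. Process the priorities up to $n^{-2}$ first, and double the threshold in each phase.

Let $S$ be the set of vertices with positive residual after a phase. All scanned edges inside $S$ are full, so there are at most $n\lambda q=\tilde O(n)$ of them. By the Chernoff bound and a union bound over the $2^n$ vertex sets, w.h.p. the next phase also has $\tilde O(n)$ edges inside $S$. Only these edges need to reach the coordinator. We thus compute the greedy packing exactly in $O(\log n)$ rounds.

**The packings in SOLVE.** If $m\le\sqrt n$, one machine suffices. Otherwise let $s=\lceil\rho\lambda q\rceil=\tilde O(1)$, and repeat the following $\lceil2/\rho\rceil+1$ times. Take the sampled edges that have $z_e=0$ and no dead end. Color them randomly with $s$ colors, and find a maximal matching in each color in parallel. Put $z_e=\rho\lambda/s\le1/q$ on the matched edges. A repetition adds load at most $\rho\lambda$ to a vertex, so capacities are respected.

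By a union bound, w.h.p. every vertex set that spans no edge of some color spans only $O(sm)$ of the colored edges. So all but $\tilde O(m)$ colored edges have a matched end in every color. The two ends of such an edge together lose residual at least $\rho\lambda$. This cannot happen in all repetitions, so in the end only $\tilde O(m)$ sampled edges have no dead end. One machine raises their values greedily, which gives the property required in Section 3.1.

Behnezhad, Hajiaghayi and Harris [7, Theorem 1] find a maximal matching in an $m$-vertex graph in $O(\log\log m)$ rounds with $O(m)$ memory per machine, or in $O(\log(1/\delta))$ rounds with $O(m^{1+\delta})$ memory per machine, for any parameter $\delta\in(0,1)$. The total memory is linear, and the failure probability is $e^{-m^{\Omega(1)}}$.

We use their first bound at the leaves and at depths up to $R$. At depth $R+j$ we have $m\le(3/4)^jn$, so we may use the second bound with $\delta=\min\{1/2,\,j\log(4/3)/\log n\}$. These depths take
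$$O_\varepsilon(1)\sum_{j=1}^{O(\log n)}\log\Big(2+\frac{\log n}{j}\Big)=O_\varepsilon(\log n)$$
rounds in total. This completes the proof of Theorem 1. ∎

## 6 Lower Bounds

*Proof of Theorem 2.* By Yao's principle, it suffices to consider deterministic algorithms on random feasible inputs. Write $x=x^*$ and $y=y^*$.

First take a uniformly random transitive tournament. After at most $n/8$ queries, the algorithm keeps at least $n/2$ vertices that it never examined. Their true relative order is uniform. So there are $\Omega(n^2)$ backward edges with probability $1-o(1)$, which exceeds $\beta y$ when $C$ is large. This gives the bound $\Omega(n)$.

Let $d=\lfloor16\beta y/x\rfloor+1$. It remains to prove a bound of $\Omega(n^2/d)$ when $d\le n/3$. Start from a fixed transitive tournament. In its first third choose $x$ disjoint groups of size $g=\lfloor n/(3x)\rfloor$. In its last third choose $h=\lfloor n/(3d)\rfloor$ disjoint blocks of size $d$.

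A *cell* of a group is a pair consisting of one of its vertices and a block. Independently for each group, choose one hidden cell uniformly and reverse its $d$ edges. Discarding the $x$ chosen vertices leaves no backward edge, so the instance is feasible.

Suppose that the algorithm makes at most $xgh/10^4=\Theta(n^2/d)$ queries. At most $x/100$ groups receive more than $gh/100$ queries. In each group, the hidden cell is among the first $gh/100$ cells queried with probability at most $1/100$. In all other groups, given the answers, the hidden cell is uniform over at least $0.99gh$ cells.

Call a cell *damaged* if its vertex, or at least half of its block, is discarded. If at most $\alpha x$ vertices are discarded, then at most $\alpha xh+2\alpha x^2g/d$ cells are damaged. So the expected number of those other groups whose hidden cell is damaged is $O(\alpha x^2/n)\le x/100$.

By Markov's inequality, with probability at least $0.94$, either more than $\alpha x$ vertices are discarded or at least $x/2$ hidden cells are undamaged. In the latter case, at least $xd/4$ reversed edges remain. Each forms a directed triangle with each of at least $n/4$ remaining middle vertices. An edge lies in fewer than $n$ triangles, so every ordering has at least $xd/16>\beta y$ backward edges. ∎

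**The approximation factors.** With $y^*=0$, a $(2-\varepsilon,\beta)$-approximation gives a $(2-\varepsilon)$-approximation for Feedback Vertex Set in Tournaments, and hence for Vertex Cover [23]. This is hard under the Unique Games Conjecture [17], and NP-hard by a recent preprint [22].

An $(\alpha,1)$-approximation would decide whether a tournament has an ordering of cost at most $k$. Place $t>\alpha(k+1)$ copies of it in series, and use the targets $(1,tk)$. On a yes-instance, some intact copy is ordered at cost at most $tk/(t-\alpha)<k+1$. By the hardness of FAST [3], no such polynomial-time algorithm exists unless NP $\subseteq$ BPP.

## 7 Conclusions

For every fixed $\varepsilon$, ranking with outliers admits a $(2+\varepsilon,1+\varepsilon)$-approximation in near-linear time for all feasible targets. Our result is theoretical: the dependence on $\varepsilon$ is very large, and we report no experiments. Three questions remain. Can the power of $\log n$ be made independent of $\varepsilon$? Can the outlier factor be made exactly 2 within the same running time for all targets? Can the number of parallel rounds be reduced to $\mathrm{poly}(\log\log n)$?
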